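# Learning Antenna Tilt Policies One Sector at a Time: Tight Bounds on the Price of Serializing Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that tunes antenna tilts sees the indicators of $S$ sectors before it updates any of them. The contextual linear bandit model of Vannella, Proutiere, Jedra and Jeong presents these contexts one at a time. We determine how much Best Policy Identification (BPI) can be accelerated by removing this restriction. In dimension $d$, we construct problems that $S\ge2$ coordinated sectors solve with $O(N)$ samples, while every serial algorithm needs $\Omega(d\sqrt{SN})$. The gain is of order $\sqrt d$ with two sectors and of order $d$ with $d$ sectors. Conversely, every coordinated algorithm using $N$ samples can be simulated exactly by a serial one using $N+O(d\sqrt{SN})$, at every parameter. When the features are basis vectors, the largest possible gain in the time needed to make the covariates matrix invertible is $\Theta(\log\log d)$.

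## I. Introduction

Experiments with antenna tilts disturb a live cellular network, so a tilt policy should be learned from few of them. Vannella et al. [1] cast this task as BPI in a contextual linear bandit. A context describes a sector, an arm is a tilt update, and all sectors share one reward parameter. The authors merge the data of the sectors, 21 in their simulator, into a single i.i.d. stream. Their bounds concern learners that choose each arm before seeing the next context.

The network does not impose this order. The controller can read all sectors first and then choose updates whose outcomes complement each other. We ask how many samples this can save, and give two answers.

*(i) General features.* Consider the problems that $S$ coordinated sectors can solve with $N\gtrsim\max(d,S)$ samples. The hardest of them for a serial learner requires
$$\Theta\big(N+d\sqrt{SN}\big)$$
samples. The upper bound is an exact simulation with leading constant one. Coordination therefore cannot improve the leading term in the limit $\delta\to0$ studied in [1]. It can save a polynomial factor at smaller sample sizes, and the transition occurs at $N\asymp Sd^2$.

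*(ii) Basis features.* The stopping rule of [1] waits until the covariates matrix satisfies $A_t\succeq cI_d$, which is ensured by forced exploration. For standard basis features and $c\le1$, coordination can shorten this wait by a factor of order $\log\log d$, and by no more.

## II. Previous Work

### A. Contextual Linear Bandits

The algorithms of [1] build on asymptotically optimal best arm identification in linear bandits [2]. Exploration designs for i.i.d. contexts are developed in [3], [4], and instance-dependent PAC bounds in [5]. In [6], the learner may choose which contexts to sample. Our learner has no such control.

Work on batched bandits [3], [7], [8] measures the regret caused by delayed rewards. The closest to our model is [8], which also treats learners that see the contexts of a batch in advance. We study the opposite comparison, namely what a learner with immediate rewards loses by not seeing the batch. We know of no earlier tight bound on this loss for BPI.

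### B. Simulation and Online Matching

Sabato and Hess [9] emulate pool-based active learners by stream-based ones, and show that this can be exponentially expensive in general. Our simulation is in their spirit, but exploits linearity. It uses the comparison and splitting of Gaussian experiments [10], [11], and the leave-one-out leverage bound of [12].

Problem (ii) is online matching with i.i.d. arrivals [13], with the time to match every vertex as its objective. We borrow the doubly exponential induction of [14], balanced fractional allocations [15], and the principle that contracting Markov chains concentrate [16].

## III. Problem Setting

A problem consists of a finite context set with a known distribution $p$ of full support, $K$ arms, known features $\phi_{x,a}$ spanning $\mathbb R^d$, and a pair $(\varepsilon,\delta)$. Playing arm $a$ in context $x$ returns $\theta^\top\phi_{x,a}$ plus independent $\mathcal N(0,1)$ noise, where $\theta\in\mathbb R^d$ is unknown.

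**Definition 1.** An *$S$-sector algorithm* proceeds in periods. In each period it sees $S$ independent contexts $\mathbf x=(x_1,\dots,x_S)$ with law $p$. It chooses arms $\mathbf a=(a_1,\dots,a_S)$, possibly at random, and then receives the $S$ rewards. Between periods it may stop and recommend a policy $\hat a$. Its sample complexity $\tau$ is $S$ times the number of periods. A *serial* algorithm is a $1$-sector algorithm, that is, an active learner in the sense of [1].

**Definition 2.** An algorithm is *$(\varepsilon,\delta)$-PAC* if, for every $\theta$, it stops almost surely and
$$\mathbb P_\theta\big(\exists x,a:\ \theta^\top(\phi_{x,a}-\phi_{x,\hat a(x)})>\varepsilon\big)\le\delta .$$
We write $N_S$ for the infimum of $\sup_\theta\mathbb E_\theta[\tau]$ over all PAC $S$-sector algorithms.

A problem has *basis features* if every feature is a standard basis vector or zero. In that case, $\Phi_x\subseteq[d]$ denotes the coordinates offered by $x$. The *covering time* $C_S$ is the infimum, over $S$-sector sampling rules, of the expected number of samples until every coordinate has been played.

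**Notations.** The covariates matrix of a set of rounds is the sum of $\phi\phi^\top$ over the features played. For $A\succeq0$, let $\ell_A(\phi)=\phi^\top A^\dagger\phi$ if $\phi$ is in the range of $A$, and $\ell_A(\phi)=\infty$ otherwise. This leverage is nonincreasing in $A$, and $\ell_A(\phi)\le1$ if and only if $\phi\phi^\top\preceq A$. Set $\bar\ell_A=\min(1,\ell_A)$ and $\gamma=\sqrt{2\log(2d/\delta)}$. With probability at least $1-\delta$, $d$ standard Gaussians all lie in $[-\gamma,\gamma]$. Constants hidden by $\lesssim$ and $\Theta$ are universal.

We use the Poincaré inequality for Poisson processes [17]. Suppose that context $x$ arrives a Poisson($\lambda_x$) number of times, independently over $x$. If one more arrival of $x$ changes a bounded statistic $Z$ by at most $z_x$, then
$$\operatorname{Var}Z\le\sum_x\lambda_xz_x^2.\tag{1}$$

## IV. Sample Complexity Lower Bounds

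### A. General features

**Theorem 1.** *Let $d\ge3$, $S\ge2$, $N\ge\max(d,S)$ and $\delta\le1/4$. There is a problem with $(d-1)^2$ arms such that*
$$N_S\le67N\qquad\text{and}\qquad N_1\ge d\sqrt{SN}/250 .$$

*Proof.* Let $D=d-1$, and denote the basis of $\mathbb R^d$ by $e_0,\dots,e_D$. For $i,j\in[D^2]$, choose $u_{ij}\in\operatorname{Span}(e_1,\dots,e_D)$ with $\|u_{ij}\|_1\le1$, so that any $D$ of these vectors are linearly independent. Set $\rho=1/(4\sqrt{SN})$ and $\varepsilon=2M\gamma$, where $M\ge1$ will be taken large. The contexts are as follows, with arms repeated where necessary.

| Context | Probability | Features |
|---|---|---|
| row $i\in[D^2]$ | $\rho/D^2$ each | arm $j$ has $Mu_{ij}$ |
| column $j\in[D^2]$ | $\rho/D^2$ each | arm $i$ has $M(u_{ij}+e_0)$ |
| decision | $\rho/D$ | $0$ and $M^2e_0$ |
| background | the rest, at least $1/2$ | $e_1,\dots,e_D$ |

*a) Coordinated algorithm.* Use background contexts to observe each of $\theta_1,\dots,\theta_D$ once. This takes at most $2D+S\le3N$ samples in expectation.

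Meanwhile, wait for a period containing both a row $i$ and a column $j$. Since $\rho S\le1/4$, each period qualifies with probability at least
$$S(S-1)\rho^2(1-2\rho)^{S-2}\ge S/(64N).$$
The wait therefore costs at most $64N$ samples in expectation. In that period, play arm $j$ in the row and arm $i$ in the column. The difference of the rewards has law $\mathcal N(M\theta_0,2)$.

With probability at least $1-\delta$, we now know $\theta_1,\dots,\theta_D$ within $\gamma$ and $\theta_0$ within $\sqrt2\gamma/M$. The greedy policy then loses at most $2M\gamma=\varepsilon$ in every context. Hence $N_S\le67N$.

*b) Serial algorithms.* Let $T=D/(100\rho)$. Call a round *bad* if its context is one of the following:

1. the decision context;
2. the $(D+1)$-th row or column to arrive;
3. a row whose index was played earlier as an arm in a column, or a column whose index was played earlier as an arm in a row.

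Before the first bad round, at most $D$ contexts are of the third kind. Using Markov's inequality for the second kind, the probability of a bad round by time $T$ is at most
$$T\rho/D+2T\rho/D+T\rho/D=0.04 .$$

Truncate the run at time $\min(\tau,\lfloor T\rfloor)$, or before the reward of the first bad round if this comes earlier. In the truncated run, the pairs $(i,j)$ played in rows are disjoint from those played in columns, and there are at most $D$ in total. By linear independence, some $v\perp e_0$ satisfies $v^\top u_{ij}=0$ on the former and $v^\top u_{ij}=-1$ on the latter. There are finitely many such systems, so we may assume $\|v\|\le R$ with $R$ independent of $M$. The vector $w=e_0+v$ is orthogonal to every row and column feature played.

Draw the coordinates of $\theta$ independently, with $\theta_0\sim\mathcal N(0,s^2)$ for $s=10\varepsilon/M^2=20\gamma/M$, and the others standard Gaussian. Whatever the sampling rule, the posterior after the truncated run is Gaussian. Its precision is $Q=\operatorname{diag}(s^{-2},I_D)+A$, where $A$ is the covariates matrix. By Cauchy–Schwarz,
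$$s^2\ \ge\ e_0^\top Q^{-1}e_0\ \ge\ \frac1{w^\top Qw}\ \ge\ \frac1{s^{-2}+(1+T)R^2}.$$
As $M\to\infty$, the posterior variance of $\theta_0/s$ thus tends to $1$, uniformly over algorithms and runs. By the law of total variance, its posterior mean tends to $0$ in $L^2$.

In the decision context, one recommendation is wrong if $\theta_0>s/10$, and the other is wrong if $\theta_0<-s/10$. Since $\mathbb P(\mathcal N(0,1)>0.1)>0.46$, for large $M$ every decision based on the truncated run errs with probability at least $0.45$. A PAC algorithm therefore satisfies
$$0.45\le\delta+0.04+\mathbb P(\tau>T).$$
Hence $\sup_\theta\mathbb E_\theta[\tau]\ge0.16\,T\ge d\sqrt{SN}/250$. ∎

*Interpretation.* Two sectors can cancel a nuisance term if each knows the other's context. A serial learner must either guess the second context or learn the whole nuisance vector from rare contexts. Taking $N=d\ge S$ gives a gain of order $\sqrt{Sd}$.

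### B. Basis features

The preceding example uses features of very different sizes. The gain remains unbounded without them.

**Theorem 2.** *Let $d$ be a sufficiently large power of two, $S=40d$, $\delta\le1/4$ and $\varepsilon=2\gamma$. There is a problem with basis features such that $C_S,N_S\le80d$, while $C_1,N_1\gtrsim d\log\log d$.*

*Proof.* Identify the coordinates with the leaves of a complete binary tree. The context is a uniformly random node. It offers the leaves below it and the zero vector.

*a) Coordinated algorithm.* The nodes offering a leaf of a nonempty set $U$ form a subtree that contains the root and has at least $|U|$ nodes. There are at most $4^n$ such subtrees with $n$ nodes. Each receives a binomial number of contexts in a period, with mean at least $20n$. This number is below $n$ with probability at most $e^{n-20n(1-1/e)}\le e^{-11n}$.

By a union bound and Hall's theorem, one period covers all leaves with probability at least $1/2$. One observation per coordinate makes the greedy policy PAC. Thus $C_S,N_S\le2S$.

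*b) Serial algorithms.* Let each node arrive according to a Poisson process of rate one. Suppose that at some time a set $U$ of $d2^{-f}$ leaves is unplayed, where $f\ge8$ is an integer and $2^{8f}\le d$. Call a node *low* if its height is less than $4f$, and *high* otherwise.

Let $Z$ count the leaves of $U$ offered by no low arrival during the next $1/20$ units of time. Then
$$\mathbb EZ=|U|e^{-f/5}\ge d2^{-4f/3},\qquad\operatorname{Var}Z\le f2^{4f}|U|,$$
where the second bound follows from (1). By Chebyshev's inequality, $Z\ge\mathbb EZ/2\ge2d4^{-f}$ except with probability $4f4^{-f}$.

There are fewer than $2d2^{-4f}$ high nodes. By Markov's inequality, they produce at most $d4^{-f}$ arrivals, except with probability $4^{-f}$. Each arrival covers at most one leaf, so at least $d2^{-2f}$ leaves remain unplayed.

Apply this step with $f=8,16,32,\dots$. There are $\Omega(\log\log d)$ steps, and their failure probabilities sum to less than $0.01$. Since the total arrival count concentrates, with probability at least $0.9$ some leaf is unplayed after $cd\log\log d$ rounds, for a universal $c>0$. This bounds $C_1$.

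Finally, take the prior $\mathcal N(0,100\varepsilon^2I_d)$. At an unplayed leaf, any recommendation is wrong with posterior probability above $0.46$. A PAC algorithm therefore stops with an unplayed leaf with probability at most $0.55$. So $\tau>cd\log\log d$ with probability at least $0.35$, which bounds $N_1$. ∎

## V. Algorithms

Sections V-A to V-C turn an arbitrary $S$-sector algorithm $\mathbb A$ into a serial one. In each simulated period, only the context that is hardest to imitate is real. The other rewards are synthesized from stored observations. Section V-D treats basis features. Proofs are deferred to Section VI.

### A. Storing observations

A *bank* is a pair $(B,Y)$ with $Y\sim\mathcal N(B\theta,B)$. To *deposit* an observation $(\phi,r)$, add $(\phi\phi^\top,r\phi)$ to the bank and make no other use of $r$. The next lemma allows us to *withdraw* an observation, even for a feature that was never played.

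**Lemma 1.** *Let $Y\sim\mathcal N(B\theta,B)$ and $\phi\phi^\top\preceq B$. Let $\xi$ be an independent standard Gaussian, and set*
$$r=\phi^\top B^\dagger Y+\sqrt{1-\ell_B(\phi)}\,\xi,\qquad B'=B-\phi\phi^\top .$$
*Then $r\sim\mathcal N(\theta^\top\phi,1)$ and $Y-r\phi\sim\mathcal N(B'\theta,B')$, and the two are independent.*

### B. Reserves

When the bank runs short, we refill it by passive sampling.

**Lemma 2.** *For every integer $t\ge1$, there are a passive rule $\alpha$, giving a distribution over arms for each context, and a function $h\ge0$ with $\mathbb E_{x\sim p}h(x)\le2d/t$, such that the covariates matrix $A$ of $2t$ rounds of $\alpha$ satisfies*
$$\mathbb E\big[\bar\ell_A(\phi_{x,a})^2\big]\le h(x)^2\qquad\text{for all }x,a .$$

Divide the periods of $\mathbb A$ into epochs of lengths $n=1,2,4,\dots$. In an epoch of length $n$, let $t=\lceil dS\sqrt n\rceil$. For $k\ge0$, let $(\alpha_k,h_k)$ be given by Lemma 2 with parameter $2^kt$. *Reserve $k$* consists of $2^{k+1}t$ rounds of $\alpha_k$. Define
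$$H=\sum_{k\ge0}2^{2k/3}h_k,\qquad\text{so that}\qquad\mathbb E_{x\sim p}H(x)\le10d/t.\tag{2}$$
The *leader* $i^\star$ of a tuple $\mathbf x$ is the first index maximizing $H(x_i)$.

### C. Sampling rule

Each epoch starts with an empty bank and repeats the following *trial*.

1. Observe a real context and place it at a uniformly random position $J\in[S]$. Complete the tuple $\mathbf x$ with $S-1$ artificial contexts drawn from $p$.
2. Draw the arms $\mathbf a$ as $\mathbb A$ would, given $\mathbf x$ and its simulated history. Write $\phi_i=\phi_{x_i,a_i}$, and play $a_J$.
3. If $J\ne i^\star$, deposit the observation and discard the tuple.
4. If $J=i^\star$, *accept* the tuple. Until $B\succeq\sum_{i\ne J}\phi_i\phi_i^\top$, run the next unused reserve of the epoch and deposit its observations. Withdraw a reward for each $i\ne J$. Give these rewards and the real one to $\mathbb A$ as its next period.

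The serial algorithm stops when $\mathbb A$ does, and returns the same policy.

### D. Forced exploration with basis features

For the analysis, let contexts arrive according to a Poisson process of total rate $c_0C_S$, where $c_0$ is a large universal constant.

**Lemma 3.** *For every integer $m\ge1$, one can assign to each context $x$ a random subset of $\Phi_x$ of size at most $m$ with the following property. Let $w_i$ be the arrival rate of subsets containing $i$. Then the $r$-th smallest of $w_1,\dots,w_d$ is at least $80\log(2\min(m,r))$.*

Let $m_j=2^{2^j-1}$, and let $j^\star$ be the first index with $m_{j^\star}\ge d$. Each arriving context draws a list. With probability $1/2$, the list is *short* and consists of its subset for $m_0=1$. Otherwise it is *long* and concatenates its subsets for $m_0,\dots,m_{j^\star}$, in this order.

The rule maintains a set $W_t$ of pending coordinates, with $W_0=[d]$. It plays the first pending coordinate on the list and removes it from $W_t$. If there is none, it plays any arm and leaves $W_t$ unchanged.

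**Lemma 4.** *For all $U\subseteq[d]$ and $t\ge0$,*
$$\mathbb E\exp|W_{t+1}\cap U|\le\exp\mathbb E|W_t\cap U| .$$

### E. Sample complexity guarantees

**Theorem 3.** *For every $S$-sector algorithm $\mathbb A$ and every $\theta$, the history simulated in Section V-C has exactly the law of a run of $\mathbb A$. In particular, the PAC property is preserved. The number $\tau'$ of serial rounds satisfies*
$$\mathbb E_\theta[\tau']\le\mathbb E_\theta[\tau]+Cd\sqrt{S\,\mathbb E_\theta[\tau]}$$
*for a universal constant $C$.*

The bound does not depend on the number of arms, the number of contexts, their smallest probability, or the scale of the features.

**Corollary 1.** *Let $d\ge3$, $S\ge2$, $\delta\le1/4$ and $N\ge67\max(d,S)$. The supremum of $N_1$ over $d$-dimensional problems with $N_S\le N$ is $\Theta(N+d\sqrt{SN})$.*

**Theorem 4.** *For every problem with basis features in dimension $d\ge3$, and every $S$, we have $C_1\lesssim C_S\log\log d$.*

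By Theorem 2, the factor $\log\log d$ cannot be improved.

## VI. Proofs

### A. Proof of Lemma 1

The vector $\phi$ is in the range of $B$. Hence $\mathbb Er=\theta^\top\phi$, $\operatorname{Var}r=1$ and $\operatorname{Cov}(Y,r)=BB^\dagger\phi=\phi$. It follows that $Y-r\phi$ is uncorrelated with $r$, and has mean $B'\theta$ and covariance $B'$. The pair is jointly Gaussian, which gives independence. ∎

### B. Proof of Lemma 2

Let $G$ be the covariates matrix of $t$ rounds of $\alpha$, and define
$$q_\alpha(\phi)=\mathbb E\big[\phi^\top(G+\phi\phi^\top)^\dagger\phi\big]=\mathbb E\frac{\ell_G(\phi)}{1+\ell_G(\phi)},$$
with $\infty/\infty=1$. This is a polynomial in $\alpha$. By Kakutani's fixed point theorem, some $\alpha$ is supported, in every context $x$, on the arms maximizing $q_\alpha(\phi_{x,a})$. Fix this $\alpha$, and set $h(x)=2\max_aq_\alpha(\phi_{x,a})$.

Then $\mathbb Eh(x)/2$ is the expected leverage of one of $t+1$ i.i.d. features with respect to their joint covariates matrix. These leverages sum to at most $d$, so $\mathbb Eh(x)\le2d/(t+1)$. Moreover, $\mathbb E\bar\ell_G(\phi_{x,a})\le h(x)$, because $\min(1,\ell)\le2\ell/(1+\ell)$.

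Finally, write $A=G+G'$ with $G'$ an independent copy of $G$. Monotonicity gives $\bar\ell_A^{\,2}\le\bar\ell_G\,\bar\ell_{G'}$, and taking expectations proves the claim. ∎

### C. Proof of Theorem 3

Fix an epoch of length $n$, and condition on everything that precedes it. Reserves are passive, so we may draw their contexts and arms in advance without changing the law of the run. Let $A_k$ be the covariates matrix of reserve $k$.

Since $h_k\le2^{-2k/3}H$, Lemma 2 implies that $\ell_{A_k}(\phi_{x,a})\to0$ almost surely, for all $x,a$. The loop in step 4 therefore terminates.

*a) Exactness.* Let $\mathcal G$ record the contexts and arms of all reserves, the variables $(\mathbf x,\mathbf a,J)$ of the trials so far, and the rewards given to $\mathbb A$. Every decision uses only $\mathcal G$ and fresh randomness. By induction, $Y\sim\mathcal N(B\theta,B)$ conditionally on $\mathcal G$. Deposits preserve this property because their rewards are not added to $\mathcal G$, and withdrawals preserve it by Lemma 1. Thus each reward given to $\mathbb A$ has the correct conditional law.

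In a trial, real and artificial contexts have the same law. Given the past, $J$ is therefore uniform and independent of $(\mathbf x,\mathbf a)$. Acceptance has probability $1/S$ regardless of $(\mathbf x,\mathbf a)$, so it does not bias the tuple.

Consequently, the simulated history has the law of a run of $\mathbb A$, and is independent of $(A_k)_{k\ge0}$. Each period takes $S$ trials in expectation, so the expected number of trials over the whole run is $\mathbb E_\theta[\tau]$.

*b) Deposits balance withdrawals.* Fix $k$ and write $A=A_k$. In each trial, let $\psi_i=(A^\dagger)^{1/2}\phi_i$ if $\ell_A(\phi_i)\le1$, and $\psi_i=0$ otherwise. Define
$$L=\sum_{i\ne i^\star}\bar\ell_A(\phi_i),\qquad
\Delta=\begin{cases}\sum_{i\ne i^\star}\psi_i\psi_i^\top&\text{if }J=i^\star,\\[2pt]-\psi_J\psi_J^\top&\text{otherwise.}\end{cases}$$
Condition on the past and on $(\mathbf x,\mathbf a)$, and average over $J$. This gives $\mathbb E\Delta=0$ and
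$$\mathbb E\|\Delta\|_F^2\le2L^2/S=2\,\mathbb E\big[L^2\mathbf 1_{\{J=i^\star\}}\big].$$

Let $V$ be the expected sum of $L^2$ over the accepted trials of the epoch. The partial sums of $\Delta$ form a martingale. By Doob's inequality, they all have Frobenius norm at most one, except with probability $2V$. By Markov's inequality, all accepted trials have $L<1$, except with probability $V$.

Suppose that both events hold. Then $\phi_i=A^{1/2}\psi_i$ for every requested withdrawal. Multiply the partial sums by $A^{1/2}$ on both sides. At all times, the requested withdrawals minus the deposits of step 3 are at most $A$ in the semidefinite order, since deposits omitted from $\Delta$ only help. Reserve $k$ then suffices for the rest of the epoch. Hence
$$\mathbb P(\text{reserve }k+1\text{ is used})\le3V.\tag{3}$$

*c) Removing the leader.* Accepted tuples are independent of $A$. For a fixed tuple, Minkowski's inequality and Lemma 2 give
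$$\mathbb E_AL^2\le2^{-4k/3}\Big(\sum_{i\ne i^\star}H(x_i)\Big)^2\le2^{-4k/3}\sum_{i\ne j}H(x_i)H(x_j).$$
The last step uses $H(x_i)^2\le H(x_i)H(x_{i^\star})$. Only products of independent variables remain, so the first moment bound (2) is enough:
$$V\le2^{-4k/3}\,nS^2(10d/t)^2\le100\cdot2^{-4k/3}.$$

By (3), the expected number of reserve rounds in the epoch is at most
$$2t+\sum_{k\ge0}2^{k+2}t\cdot300\cdot2^{-4k/3}\lesssim dS\sqrt n .$$
The epoch of length $n$ is entered only if $\tau/S\ge n$. Summing over dyadic $n$ gives a total of $O(d\,\mathbb E_\theta\sqrt{S\tau})$. Jensen's inequality completes the proof. ∎

### D. Proof of Corollary 1

Theorem 3 gives the upper bound. Theorem 1, applied with $N/67$, gives a lower bound of order $d\sqrt{SN}$.

For the term $N$, delete the rows and columns from that construction, and give the decision context probability $2/N$. Observing each nonzero feature once shows that $N_S\le N/2+2D+2S\le N$. With probability at least $0.96$, the decision context does not occur in the first $N/50$ rounds, and nothing is learned about $\theta_0$. The argument of Theorem 1 then gives $N_1\ge0.16N/50$. ∎

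### E. Proof of Lemma 3

First take the total arrival rate to be $100C_S$, and let $\lambda_x$ be the rate of $x$. By Markov's inequality, the first $\lfloor50C_S\rfloor$ contexts contain a matching that covers $[d]$ with probability at least $0.98$. By Chebyshev's inequality, the arrivals in one unit of time therefore contain such a matching with probability at least $0.9$.

*a) Expansion.* For nonempty $U\subseteq[d]$, set $b=\min(m,|U|)$ and
$$g=\frac1{|U|}\sum_x\lambda_x\min(m,|\Phi_x\cap U|).$$
We claim that $g\ge c\log(2b)$ for a universal $c>0$. A covering matching needs $|U|$ arrivals that meet $U$, so $g\ge0.9$. This handles bounded $b$.

Suppose that $b$ is large and $g\le0.1\log b$. Call $x$ *heavy* if $|\Phi_x\cap U|>\sqrt b$, and *light* otherwise. Heavy contexts have total rate at most $g|U|/\sqrt b$. Let $Z$ count the coordinates of $U$ offered by no light arrival in one unit of time. Jensen's inequality and (1) give
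$$\mathbb EZ\ge e^{-g}|U|\ge b^{-0.1}|U|,\qquad\operatorname{Var}Z\le g\sqrt b\,|U| .$$
Thus $\operatorname{Var}Z/(\mathbb EZ)^2\le gb^{-0.3}$, and the expected number of heavy arrivals is at most $gb^{-0.4}\,\mathbb EZ$. With probability tending to one as $b\to\infty$, $Z$ exceeds the number of heavy arrivals. No covering matching then exists, a contradiction.

*b) Allocation.* Choose $y_{x,i}\in[0,1]$, supported on $i\in\Phi_x$ and with $\sum_iy_{x,i}\le m$, to minimize $\sum_ie^{-w_i}$, where $w_i=\sum_x\lambda_xy_{x,i}$. For a level set $U=\{j:w_j\le w_i\}$, every $x$ satisfies
$$\sum_{j\in U}y_{x,j}=\min(m,|\Phi_x\cap U|).$$
Otherwise, we could add mass to $U$, or move mass into $U$ from outside, and lower the objective.

Therefore $w_i\ge|U|^{-1}\sum_{j\in U}w_j\ge c\log(2\min(m,|U|))$. If $w_i$ is the $r$-th smallest rate, then $|U|\ge r$. Each vector $y_x$ is a convex combination of indicators of sets of size at most $m$, which defines the random subsets. Multiplying the arrival rate by $80/c$ finishes the proof. ∎

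### F. Proof of Lemma 4

Let $r_i(W)$ be the rate at which $i$ is removed in state $W$. Let $g(W,s)$ be the expectation of $|W_s\cap U|$ when the chain starts from $W$.

Run two chains, started from $W$ and $W\setminus\{i\}$, on the same lists. The first always contains the second and has at most one extra element. They merge whenever a short list consists of the current extra element, which happens at rate at least $40\log2>1$. Hence
$$0\le D_i:=g(W,s)-g(W\setminus\{i\},s)\le e^{-s}.$$
The backward equation reads $\partial_sg=-\sum_ir_iD_i$.

Let $s(u)$ solve $s'=-(1-e^{-s}/2)$ with $s(0)=t$. It reaches zero at time $\log(2e^t-1)\le t+1$. Until then, the drift of $\exp g(W_u,s(u))$ is
$$e^g\sum_ir_i\Big(e^{-D_i}-1+D_i-\tfrac12D_ie^{-s}\Big)\le\frac{e^g}2\sum_ir_iD_i(D_i-e^{-s})\le0 .$$
This process is thus a bounded supermartingale. Its initial value is $\exp\mathbb E|W_t\cap U|$. Its final value is at least $\exp|W_{t+1}\cap U|$, because the pending set only shrinks. ∎

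### G. Proof of Theorem 4

Let $\beta_j=2m_j$, so that $\beta_0=2$ and $\beta_{j+1}=\beta_j^2$. We show by induction that, at time $t=2j+2$,
$$\mathbb E|W_t\cap U|\le1+|U|\beta_j^{-2}\qquad\text{for all }U.\tag{4}$$
For $j=0$, the short lists give $\mathbb P(i\in W_2)\le e^{-2}\le1/4$.

Assume (4) for some $j\le j^\star$. Let $i$ have rank $r$ in Lemma 3 for $m_j$. Set $b=\min(\beta_j,2r)$ and $k=\lceil16\log b\rceil$. Consider the long lists arriving during $[t+1,t+2]$ whose subset for $m_j$ contains $i$. Their number is Poisson with mean at least $40\log b$. It is below $k$ with probability at most $2^kb^{-20}\le2b^{-8}$.

Otherwise, take the first $k$ such lists, and let $U$ be the union of their subsets for $m_0,\dots,m_j$. Then $|U|\le k\beta_j$, and $U$ is independent of $W_{t+1}$. If $i\in W_{t+2}$, each of these lists has removed a different element of $W_{t+1}\cap U$. By Lemma 4, (4) and Markov's inequality, this has probability at most
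$$\exp(1+k/\beta_j-k)\le e^{1-k/2}\le eb^{-8}.$$

Since $b\ge2$, the two cases together give
$$\mathbb P(i\in W_{t+2})\le b^{-4}\le\beta_{j+1}^{-2}+(2r)^{-4}.$$
As $\sum_r(2r)^{-4}<0.07$, this proves (4) for $j+1$.

For $j=j^\star$, we have $b=2r$ for every coordinate. The pending set is therefore empty at time $2j^\star+4$ with probability at least $0.93$. Restarting after a failure gives expected time $O(\log\log d)$. Multiplying by the arrival rate $c_0C_S$ gives the expected number of samples. ∎

## VII. Conclusions

Serializing the contexts of $S$ sectors raises the sample complexity from $N$ to $\Theta(N+d\sqrt{SN})$ in the worst case. The serial model of [1] is thus accurate to first order once $N\gg Sd^2$, and can lose a polynomial factor before that point. With basis features, the worst-case loss in covering time is $\Theta(\log\log d)$.

Our examples use many arms and noise that is small compared with $\varepsilon$. They do not establish a gain for the three-action tilt model, and the optimal dependence on $K$ remains open. We have also not shown that the additive term of Theorem 3 is necessary when $N\gg Sd^2$. Finally, the serial rules use the known context distribution, and we make no claim about their running time.
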